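# Decoherence of qubits with Gaussian unitary coupling: An exact solution at finite Heisenberg time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit is coupled by a matrix from the Gaussian unitary ensemble (GUE) to an environment with GUE level statistics, prepared in a random state. Pineda, Gorin and Seligman obtained its purity to second order in the coupling strength $\lambda$, in the limit of a large environment with finite Heisenberg time $\tau_H$. We determine this limit exactly, for every coupling strength, level splitting and fixed time, as a quadrature of piecewise elementary functions. The solution covers two qubits when one is a spectator or when their environments are separate. For a flat level density it has the following consequences. The Bloch vector of a degenerate qubit keeps a positive fraction of its length at every coupling. For $\lambda\tau_H\to0$ it follows the Kubo–Toyabe function, and purity saturates at $5/9$. For large $\lambda\tau_H$, exponential decay gives way to a ramp and a plateau. In the spectator configuration, a Bell pair with non-zero splitting leaves the Werner curve at every coupling.

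## 1. Introduction

Once a quantum register is well shielded, its remaining decoherence may come from a few nearby degrees of freedom. Their spectrum can be resolved during an experiment, so the Heisenberg time $\tau_H$ of the environment becomes a parameter of the problem. Pineda, Gorin and Seligman [1] modelled this situation by drawing the environment and its coupling to one or two qubits from random matrix ensembles. Their main result is the purity of the qubits, for a large environment, to second order in the coupling strength $\lambda$. They continued it to lower purities by a heuristic exponentiation. An exact solution seemed inaccessible, because purity is a four-point function.

Gorin, Pineda, Kohler and Seligman [2] then proposed to work with the average density matrix. They conjectured the concentration that justifies this and announced a supersymmetric calculation, of which we know no published version. Non-perturbative results exist for related models in which the large environment has infinite Heisenberg time [3–6], and for Hamiltonians that consist of the coupling alone [7, 8]. Expansions at weak and strong coupling are given in [9].

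At finite Heisenberg time, exact formulae are known for the fidelity amplitude [10, 11] and for the survival probability of a doorway state [12]. The spectral form factor of a qubit coupled to a random environment has been studied by field theory [13]. Incomplete relaxation of a qubit in a finite bath is reported in [14, 15]. None of these works gives the purity in the model of [1] beyond second order at finite $\lambda\tau_H$.

Here we solve that model for GUE coupling and GUE level statistics, in the same limit as [1]. The solution holds for all couplings, splittings and fixed times, and the GUE formula of [1] is its expansion to order $\lambda^2$. For a degenerate qubit and a flat level density, we show that the limiting purity never relaxes to the value $1/2$ built into the exponentiation. In that case we also find the weak and strong coupling asymptotics, uniformly in time. For the spectator configuration with a flat density, we show that the critical coupling suggested in [1] for the Werner relation is a steep crossover. We do not treat time-reversal invariant couplings. For two qubits in a joint environment we prove only self-averaging and, in the degenerate case, the Werner form.

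We follow the proposal of [2] and first reduce purity to a two-point function. As in [12], we average over the coupling before averaging over the spectrum. The first average uses a matrix-valued version of the contour integrals of Brézin and Hikami [16], whose form was suggested by the unitary integrals of Eynard and Prats Ferrer [17]. The second uses the known formula for ratios of characteristic polynomials [18, 19].

Section 2 fixes the model. Section 3 gives the solution for one qubit and Section 4 extends it to two. Section 5 compares concurrence with purity, and Section 6 concludes. The longer proofs are in the appendices.

## 2. General considerations

### 2.1. One qubit and its environment

The Hamiltonian on $\mathbb C^2\otimes\mathbb C^N$ is

$$H=\tfrac{\Delta}{2}\sigma_z+H_{\rm e}+\lambda V,\qquad \langle V_{ij}V_{kl}\rangle=\delta_{il}\delta_{jk},\tag{1}$$

where $V$ is a GUE matrix and $\lambda>0$. The environment starts in a uniformly random unit vector $\psi_{\rm e}$, and $V$, $H_{\rm e}$, $\psi_{\rm e}$ are independent. With $U=e^{-iHt}$, the qubit undergoes the random channel

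$$\Lambda_t(\rho)=\operatorname{tr}_{\rm e}\,U\big(\rho\otimes|\psi_{\rm e}\rangle\langle\psi_{\rm e}|\big)U^\dagger .\tag{2}$$

We use two properties of the eigenvalues $E_j$ of $H_{\rm e}$. The sine process of density $\nu$ is the determinantal process with kernel $\sin[\pi\nu(E-E')]/\pi(E-E')$.

**(E1)** There is a bounded probability density $\nu$ with the following property. For almost every pair $x,x'$ at which $\nu$ is positive, $\{E_j-Nx\}$ and $\{E_j-Nx'\}$ converge jointly in law to independent sine processes of densities $\nu(x)$ and $\nu(x')$.

**(E2)** The number $n(E)$ of levels in $[E,E+1]$ satisfies $\int\langle n(E)^k\rangle\,dE=O(N)$ for every $k\ge1$.

The density is called *flat* if $\nu=\tau_H/2\pi$ wherever $\nu>0$. This is the setting of [1], which has a single Heisenberg time.

Both properties hold for a GUE spectrum of width proportional to $N$, with semicircular $\nu$, and for an unfolded GUE spectrum, with flat $\nu$. Property (E1) is the bulk limit of the Hermite kernel [20], which vanishes between distinct bulk energies by the Christoffel–Darboux formula. For (E2), the $k$th factorial moment of $n(E)$ is at most $\langle n(E)\rangle^k$ by Hadamard's inequality. The mean $\langle n(E)\rangle$ is bounded, since the mean spectral distribution function of the GUE is uniformly within $O(1/N)$ of the semicircular one [21].

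### 2.2. Two qubits and the measures

Two non-interacting qubits are considered in the three configurations of [1]. In the *spectator* configuration only the first qubit is coupled. Otherwise the qubits are coupled by independent GUE matrices, either to independent *separate* environments or to a *joint* one.

Decoherence is measured by the purity $P=\operatorname{tr}\rho^2$, and entanglement within the pair by the concurrence $C$ [22]. A Werner state is a state of the form $p\,|{\rm Bell}\rangle\langle{\rm Bell}|+(1-p)\mathbb 1/4$. It lies on the Werner curve

$$C=C_{\rm W}(P)=\max\Big\{0,\tfrac12\big(\sqrt{12P-3}-1\big)\Big\}.$$

### 2.3. Self-averaging

Fix the environment Hamiltonian, and let $\bar\Lambda_t$ be the average of the channel over the couplings and $\psi_{\rm e}$. We apply the Poincaré inequality in the manner of [3].

**Lemma 1.** *For one or two qubits with GUE couplings of strength at most $\lambda$ to a fixed environment of dimension $N$, the channel $\bar\Lambda_t$ is unital. Each matrix element of $\Lambda_t$ has variance $O\big((1+\lambda^2t^2)/N\big)$.*

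*Proof.* A matrix element $\operatorname{tr}Y\Lambda_t(X)$ is the expectation value of a bounded operator in $\psi_{\rm e}$. Its variance over $\psi_{\rm e}$ is $O(1/N)$, and its mean is $N^{-1}\operatorname{tr}YUXU^\dagger$. Taking $X=\mathbb 1$ gives unitality. By Duhamel's formula this mean is a Lipschitz function of the couplings, with constant $O(\lambda t/\sqrt N)$ in Hilbert–Schmidt norm. The Gaussian Poincaré inequality completes the proof. ∎

Fluctuations due to $H_{\rm e}$ are treated in Appendix B.

## 3. One qubit decoherence

### 3.1. Arbitrary level splitting

The solution is built from six rational functions and a sum of six terms. They depend on an auxiliary complex energy $r$. Put

$$\kappa=\frac{\lambda^2t}{2},\qquad \varphi(a)=\frac1{(a-r/2)^2+\kappa^2},\qquad \chi(a)=\varphi(a)\varphi(-a),\tag{3}$$

and define functions of $(a,b)$ by

$$\begin{aligned}
F_0&=\varphi(a)\varphi(-b), & G_0&=0,\\
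F_1&=2\lambda^2\kappa\,[\varphi(-a)+\varphi(b)]\,F_0, & G_1&=2i\lambda^2r\,(\kappa^2+r^2/4-ab)\,\chi(a)\chi(b),\\
F_2&=\lambda^4\,[4\kappa^2+(a+b)^2-r^2]\,\chi(a)\chi(b), & G_2&=4i\lambda^4\kappa r\,\chi(a)\chi(b).
\end{aligned}\tag{4}$$

Next take eight variables: four zeros, two poles $u_+$ and two poles $u_-$. Summing over the six choices of a pair $S$ of zeros, set

$$Z=\sum_S\exp\Big[\frac{i\tau_H}{2}\Big(\sum u_+-\sum u_--\sum z+\sum z'\Big)\Big]\frac{\prod(z-u_-)\prod(u_+-z')}{\prod(z-z')\prod(u_+-u_-)} .\tag{5}$$

Here $z$ runs over $S$ and $z'$ over the other two zeros, so each product has four factors. After differentiation, $Z$ is evaluated at

$$z_\pm=\pm(r/2-i\kappa)+\delta,\qquad u_\pm=\pm(r/2+i\kappa)+\delta,\qquad \delta\in\{\Delta/2,-\Delta/2\}.\tag{6}$$

Write $Z=Z_0+Z_1+Z_2$, where $Z_l$ collects the terms in which $S$ contains $l$ of the zeros $z_-$.

For $\Delta\ne0$, the functions $F_k(E+\Delta/2,E-\Delta/2)$ and $G_k(E+\Delta/2,E'-\Delta/2)$ have at most simple poles, located at the points (6). Expand them in partial fractions and make the replacement

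$$\frac1{z-E}\to\partial_z,\qquad \frac1{u-E}\to-\partial_u,\tag{7}$$

and likewise for $E'$, keeping the coefficients on the left. This turns each function $F$ in (4) into a differential operator $\mathcal D[F]$ of order at most two. Finally let

$$T[F](t)=\frac1{i\tau_Ht^2}\sum_{\substack{l=0,1,2\\ l\tau_H<t}}\ \sum\operatorname{Res}_r\Big[e^{-itr}\Big(1+\frac{4\kappa^2}{r^2}\Big)\mathcal D[F]Z_l\Big].\tag{8}$$

The poles lie in $\{0,\pm2i\kappa\}+\{0,\pm\Delta\}$. Thus $T[F]$ is an elementary function of $t$ on each of the three intervals separated by $\tau_H$ and $2\tau_H$. We write $\mathcal If(t)=\int_0^tf$.

**Theorem 1.** *Let the coupling be GUE, and assume (E1) and (E2) with a flat density. For all fixed $\lambda$, $\Delta$ and $t>0$, the channel $\Lambda_t$ converges in probability, as $N\to\infty$, to the channel*

$$\mathbb 1\mapsto\mathbb 1,\qquad \sigma_z\mapsto\alpha(t)\,\sigma_z,\qquad |0\rangle\langle1|\mapsto\beta(t)\,|0\rangle\langle1|,\tag{9}$$

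*where*

$$\beta=\sum_{k=0}^2\mathcal I^k\,T[F_k],\qquad \alpha=1-2\sum_{k=1}^2\mathcal I^k\,T[G_k].\tag{10}$$

*The values at $\Delta=0$ are obtained by continuity. For the initial state $\cos\phi\,|0\rangle+\sin\phi\,|1\rangle$, the purity converges in probability and in the mean to*

$$P(t)=\tfrac12\big[1+\alpha^2\cos^22\phi+|\beta|^2\sin^22\phi\big].\tag{11}$$

*If the density is not flat, the same holds after $\alpha$ and $\beta$ are evaluated at $\tau_H=2\pi\nu(x)$ and averaged with weight $\nu(x)\,dx$.*

The proof occupies Appendices A and B. Since $\mathcal I^2f(t)=\int_0^t(t-t')f(t')\,dt'$, only one quadrature remains in (10).

Appendix B also shows that, for a flat density and fixed $t$,

$$\begin{gathered}\alpha=1-2\lambda^2L_\Delta+O(\lambda^4),\qquad |\beta|=1-\lambda^2(L_0+L_\Delta)+O(\lambda^4),\\ L_\Delta=\tau_Ht+2\int_0^t(t-\tau)\min\{\tau/\tau_H,1\}\cos\Delta\tau\,d\tau .\end{gathered}\tag{12}$$

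Inserting this in (11) gives the GUE linear response formula of [1].

### 3.2. The degenerate qubit

Let $\Delta=0$ and let the density be flat. Rotational invariance gives $\alpha=\beta$, so the channel is depolarizing and $P=(1+\alpha^2)/2$ for every pure state. Introduce

$$\gamma=\lambda^2\tau_Ht,\qquad\omega=\lambda^2t^2,\qquad D=y^2-1 .$$

Then (10) becomes

$$\alpha(t)=J_0(t)+\int_0^t\frac{J_1(t')}{t'}\,dt'+\int_0^t\frac{t-t'}{t'^2}\,J_2(t')\,dt',\tag{13}$$

$$J_k=\frac1{\omega^2}\sum_{\substack{l=0,1,2\\ l\tau_H<t}}e^{-(2-l)\gamma}\sum_{y=0,\pm1}\operatorname{Res}\ e^{(\omega-l\gamma)y}K_k^{(l)}(y).\tag{14}$$

Each $\gamma K_k^{(l)}$ is polynomial in $\gamma$ and rational in $y$. For $l=0$ and $l=2$,

$$\begin{aligned}
K_0^{(0)}&=\frac{2y^5}{D^4}-\frac{16y^5}{\gamma D^5}, & K_0^{(2)}&=-\frac2{y^2D^4}-\frac{16}{\gamma yD^5},\\
K_1^{(0)}&=-\frac{8y^5}{D^5}+\frac{8y^3(13y^2-1)}{\gamma D^6}, & K_1^{(2)}&=\frac{4(3-y^2)}{y^2D^5}+\frac{24(5-y^2)}{\gamma yD^6},\\
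K_2^{(0)}&=\frac{8y^5(3y^2+1)}{D^6}-\frac{16y^3(15y^4+10y^2-1)}{\gamma D^7}, & K_2^{(2)}&=-\frac{8(y^2+3)}{y^2D^6}+\frac{16(y^4-10y^2-15)}{\gamma yD^7}.
\end{aligned}\tag{15}$$

The left column gives the complete solution up to the Heisenberg time. The functions $K_k^{(1)}$ come from the same differentiations of (5). They are longer, and we shall not need to expand them.

**Theorem 2.** *For $\Delta=0$ and a flat density, the function $\alpha$ of Theorem 1 has the following properties.*

*(a) For every $\lambda>0$ the limit $\alpha_\infty=\lim_{t\to\infty}\alpha(t)$ exists and is strictly positive.*

*(b) As $\lambda\tau_H\to0$, uniformly in $t\ge0$,*

$$\alpha(t)=\tfrac13+\tfrac23\,(1-2\lambda^2t^2)\,e^{-\lambda^2t^2}+o(1).\tag{16}$$

*(c) For $\lambda\tau_H\ge1$, uniformly in $t\ge0$,*

$$\alpha(t)=e^{-2\lambda^2\tau_Ht}+\frac{\min\{t,2\tau_H\}}{4\lambda^2\tau_H^3}+O\big((\lambda\tau_H)^{-4}\big).\tag{17}$$

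Equations (13)–(15) and the theorem are proved in Appendix C.

The function in (16) is that of Kubo and Toyabe [23] for a spin in a static Gaussian field. At weak coupling, purity therefore falls almost to $1/2$ near $\lambda^2t^2=3/2$ and then recovers to $5/9$. The exponentiated formula of [1] decreases monotonically to $1/2$, which by (a) is not the asymptotic value at any coupling. Equation (17) explains why that formula nevertheless works well at strong coupling. There the plateau begins at $2\tau_H$, the Heisenberg time of the whole system, and its height is only about $1/(2\lambda^2\tau_H^2)$.

## 4. Two qubit decoherence

With separate environments, the channel of the pair is a tensor product of two channels (2). For a spectator, one factor is unitary. Theorem 1 therefore solves both configurations, provided each environment satisfies (E1) and (E2).

Up to a rotation about the $z$ axis, the channel (9) multiplies $(\mathbb 1,\sigma_x,\sigma_y,\sigma_z)$ by $d=(1,|\beta|,|\beta|,\alpha)$. For an arbitrary initial state $\frac14\sum c_{ij}\,\sigma_i\otimes\sigma_j$, the limiting purity is thus

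$$P(t)=\frac14\sum_{i,j=0}^3\big(c_{ij}\,d_i^{(1)}d_j^{(2)}\big)^2,\tag{18}$$

with $d^{(2)}=(1,1,1,1)$ for a spectator.

In particular, take the state $\cos\theta\,|\tilde0\rangle|0\rangle+\sin\theta\,|\tilde1\rangle|1\rangle$ of [1], where $|\tilde0\rangle=\cos\phi\,|0\rangle+\sin\phi\,|1\rangle$ and $|\tilde1\rangle$ is orthogonal to it. With $\mu=\cos2\theta\cos2\phi$, the spectator configuration gives

$$P(t)=\tfrac14\big[1+\cos^22\theta+(\sin^22\theta+2\mu^2)\,\alpha^2+2(1-\mu^2)\,|\beta|^2\big].\tag{19}$$

Inserting (12) again recovers the corresponding formula of [1]. For a degenerate Bell pair and a flat density, (19) saturates at $(1+3\alpha_\infty^2)/4$. This value tends to $1/3$ at weak coupling.

## 5. Concurrence against purity

The simulations of [1] place a decaying Bell pair close to the Werner curve. For $\Delta\neq0$ they suggest convergence to that curve above a critical coupling. Werner states were later shown to solve the golden rule master equation [2].

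In the spectator configuration, the channel (9) turns a Bell state into a mixture of four orthogonal Bell states. The weights are $(1+\alpha\pm2|\beta|)/4$ and twice $(1-\alpha)/4$. Hence

$$P=\tfrac14(1+\alpha^2+2|\beta|^2),\qquad C=\max\big\{0,\tfrac12(\alpha+2|\beta|-1)\big\},\tag{20}$$

and as long as $C>0$,

$$12P-3-(2C+1)^2=2(\alpha-|\beta|)^2 .\tag{21}$$

**Theorem 3.** *Let the pair start in a Bell state, with GUE couplings.*

*(a) Suppose both splittings vanish. Then in all three configurations, and for any environment spectra, the distance of the state from the set of Werner states tends to zero in probability as $N\to\infty$, at fixed couplings and time.*

*(b) Take the spectator configuration with $\Delta\ne0$, and assume (E1) and (E2) with a flat density. There is an entire function $\mathcal E$ of three variables, with $\mathcal E(0,0,0)=1/10$, such that for $t<\tau_H$*

$$\alpha^2-|\beta|^2=\frac{\lambda^2\Delta^2t^5}{\tau_H}\ \mathcal E\Big(\lambda^2\tau_Ht,\ \frac{\lambda^2t^3}{\tau_H},\ \Delta t\Big).\tag{22}$$

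*Consequently, for every $\lambda>0$, the limiting state has $C<C_{\rm W}(P)$ at all small $t>0$. As $\lambda\to\infty$ at fixed $\Delta$ and $\tau_H$, one has $C_{\rm W}(P)-C=O(\lambda^{-16})$, uniformly for bounded $\lambda^2\tau_Ht$.*

*Proof.* Part (a) rests on a symmetry argument of the kind used in [4, 7]. The average channel commutes with independent rotations of the two qubits. By Schur's lemma it multiplies all $\sigma_i\otimes\sigma_j$, $i,j\in\{x,y,z\}$, by one number. A Bell projector is $\mathbb 1/4$ plus a combination of these, so its image is a Werner state. Now apply Lemma 1, to each factor if the environments are separate.

Equation (22) is proved in Appendix D. It gives $\alpha\ne|\beta|$ at small times, so (21) yields the strict inequality. For bounded $\gamma=\lambda^2\tau_Ht$ we have $t=O(\lambda^{-2})$, and the right side of (22) is $O(\lambda^{-8})$. Appendix D also shows that $\alpha$ and $|\beta|$ then approach $e^{-2\gamma}$. The last claim follows from

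$$0\le C_{\rm W}(P)-C\le\frac{(\alpha-|\beta|)^2}{2(\alpha+2|\beta|)}.\qquad∎$$

There is thus no critical coupling in the setting of (b). A deviation that falls as fast as $\lambda^{-16}$ would, however, look like a threshold in a simulation.

## 6. Conclusions and outlook

For GUE coupling and a large environment with GUE statistics, the purity of the model of [1] is now known at every coupling strength and fixed time. This covers one qubit, a qubit with a spectator, and two qubits in separate environments. For a degenerate qubit and a flat density, the discreteness of the spectrum leaves a permanent memory of the initial state.

The limit $N\to\infty$ was taken first throughout, and we give no rate of convergence. Time-reversal invariant couplings and the time dependence in a joint environment remain open. In both cases the coupling is no longer a single GUE matrix, which Appendix A requires.

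## Appendix A. The average over the coupling

In the appendices $s=\lambda^2$. Let $A$ be a Hermitian $n\times n$ matrix and $H=A+\lambda V$. Write $a=A\otimes1$ and $b=1\otimes A$, and let $\Pi$ exchange the two factors, so that $\Pi a=b\Pi$.

**Lemma 2.** *For $t>0$ one has $\langle e^{-iHt}\otimes e^{iHt}\rangle=f(a,b)+g(a,b)\Pi$, where*

$$f(a,b)=\sum_{k=0}^2\mathcal I^k\Big[\frac1{4\pi^2t^2}\int dr\int_{\mathbb R}dm\ e^{-itr}\Big(1+\frac{4\kappa^2}{r^2}\Big)\,W\,F_k(a-m,b-m)\Big],$$

$$W=\det\frac{(A-m)^2-(r/2-i\kappa)^2}{(A-m)^2-(r/2+i\kappa)^2}.$$

*The variable $r$ runs along a horizontal line with $\operatorname{Im}r>2\kappa$. The function $g$ is given by the same formula with $G_k$ in place of $F_k$.*

We prove this by checking a first order differential equation and an initial value.

### A.1. The ansatz

Let $\zeta$ run over four variables, grouped in the pairs $(u_1,z_1)$ and $(u_2,z_2)$. Put $\epsilon_\zeta=1$ for the $u_i$ and $\epsilon_\zeta=-1$ for the $z_i$. Define

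$$W=\prod_\zeta\det(\zeta-A)^{-\epsilon_\zeta},\qquad \mathcal C=\frac{(u_1-u_2)(z_1-z_2)}{(z_1-u_2)(u_1-z_2)},\qquad \Omega=\frac{s^2\,\mathcal C\,\prod_\zeta e^{-\epsilon_\zeta\zeta^2/2s}}{(z_1-u_1)(z_2-u_2)},$$

and, for a matrix-valued rational function $B$,

$$[B](\tau_1,\tau_2)=\oint\!\!\oint\frac{du_1\,du_2}{(2\pi i)^2}\ \Omega WB\,\Big|_{z_i=u_i+s\tau_i}.\tag{A.1}$$

The contours are large circles, the first well inside the second. On substituting $z_i=u_i+s\tau_i$,

$$\Omega=\frac{\mathcal C}{\tau_1\tau_2}\prod_ie^{\tau_iu_i+s\tau_i^2/2},\qquad \mathcal C=1+\frac{s^2\tau_1\tau_2}{(z_1-u_2)(u_1-z_2)} .$$

With an indeterminate $h$, put

$$\ell_\zeta=\begin{cases}\zeta-b-h(\Pi+\epsilon_\zeta)&\text{in the first pair},\\ \zeta-a+h(\Pi+\epsilon_\zeta)&\text{in the second pair}.\end{cases}$$

These four operators commute, since they are polynomials in $b+h\Pi$ and $a+b$, and $a+b$ commutes with $\Pi$. Their products in pairs are

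$$\begin{aligned}\ell_{u_1}\ell_{z_1}&=(u_1-b)(z_1-b)-h\big[(u_1+z_1-a-b)\Pi+z_1-u_1\big],\\ \ell_{u_2}\ell_{z_2}&=(u_2-a)(z_2-a)+h\big[(u_2+z_2-a-b)\Pi+z_2-u_2\big].\end{aligned}\tag{A.2}$$

From now on let

$$B=\prod_\zeta\frac{\ell_\zeta}{(\zeta-a)(\zeta-b)}=B_0+hB_1+h^2B_2,\qquad I_k=[B_k].$$

At $\tau_i=0$ the function $\tau_1\tau_2\Omega WB$ is rational in $u_i$ and of order $u_i^{-2}$, with all poles inside the contour. Its integral therefore vanishes. Hence $I_k$ is entire in $\tau_1,\tau_2,s$ and $A$.

With $\eta=\partial_{\tau_1}-\partial_{\tau_2}$, we claim that

$$\eta^2\big\langle e^{\tau_1H}\otimes e^{\tau_2H}\big\rangle=\eta^2I_0+s\,\eta I_1+s^2I_2 .\tag{A.3}$$

The right side is $[\eta^2B]$ at $h=s/\eta$. Here $\eta$ is treated as a scalar inside the bracket and is moved outside to act as a derivative.

### A.2. The differential equation

By Gaussian integration by parts, $\partial_{\tau_1}$ acts on the left side of (A.3) as

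$$\mathcal L=a+s\sum_{i,k}\big(|i\rangle\langle k|\otimes1\big)\frac{\partial}{\partial A_{ki}} .$$

We show the same for the right side. The equation in $\tau_2$ follows by exchanging the two pairs, $a$ with $b$, and $h$ with $-h$.

Multiply on the right by $(1\pm\Pi)/2$. Then $B$ becomes a scalar rational function of $a$ and $b$, and $(\Pi B)(a,b)=\pm B(b,a)$. By (A.2) it is $O(a^{-2})$, so

$$B=\sum_\zeta\frac{c_\zeta(b)}{\zeta-a},\qquad\sum_\zeta c_\zeta=0 .$$

Let $R_\zeta=(\zeta-A)^{-1}$. The sum of derivatives in $\mathcal L$ acts by

$$W\mapsto W\sum_\zeta\frac{\epsilon_\zeta}{\zeta-a},\qquad \frac{c(b)}{\zeta-a}\mapsto\operatorname{tr}R_\zeta\,\frac{c(b)}{\zeta-a}\pm\frac{c(a)-c(b)}{(a-b)(\zeta-b)} .$$

Under the integral (A.1), $\partial_{\tau_i}$ acts as $s\partial_{z_i}$ or, after integration by parts, as $-s\partial_{u_i}$. Put $\eta_\zeta=0$ in the first pair and $\eta_\zeta=\eta$ in the second. For any $\zeta$ and any rational $B'$ this gives

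$$\partial_{\tau_1}[B']=\Big[\Big(\eta_\zeta+\zeta+s\operatorname{tr}R_\zeta-s\sum_{\zeta'\ne\zeta}\frac{\epsilon_{\zeta'}}{\zeta-\zeta'}-s\epsilon_\zeta\partial_\zeta\Big)B'\Big].$$

Apply this to each term $c_\zeta/(\zeta-a)$, using its own $\zeta$. The traces cancel, and $(\mathcal L-\partial_{\tau_1})[\eta^2B]=[\eta^2\mathcal R]$ with

$$\mathcal R=\sum_\zeta\Big(a-\zeta-\eta_\zeta+s\sum_{\zeta'}\frac{\epsilon_{\zeta'}}{\zeta'-a}+s\sum_{\zeta'\ne\zeta}\frac{\epsilon_{\zeta'}}{\zeta-\zeta'}+s\epsilon_\zeta\partial_\zeta\Big)\frac{c_\zeta}{\zeta-a}\ \pm\ s\,\frac{B(b,a)-B(b,b)}{a-b}.$$

As a function of $a$, $\mathcal R$ vanishes at infinity and is regular at $a=b$. Its double poles cancel. It remains to examine the simple poles.

Fix $\zeta$ and write $B=K/[(\zeta-a)(\zeta-b)]$. Then $K=\ell_\zeta K'$, where $K'$ does not depend on $\zeta$. The coefficient of $(\zeta-a)^{-1}$ in $\mathcal R$ is

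$$-\eta_\zeta c_\zeta+s\epsilon_\zeta\Big(\partial_\zeta c_\zeta+\sum_{\zeta'\ne\zeta}\frac{c_{\zeta'}}{\zeta'-\zeta}\Big)+\frac{s\,\Pi K}{(\zeta-b)^2}\Big|_{a=\zeta}.$$

We have $c_\zeta=K/(\zeta-b)$ at $a=\zeta$. The sum over $\zeta'$ is the regular part of $B$ at $a=\zeta$, which equals $-\partial_aK/(\zeta-b)$. Multiplied by $(\zeta-b)^2$, the coefficient is therefore the value at $a=\zeta$ of

$$\Big\{\big[s(\Pi-\epsilon_\zeta)-\eta_\zeta(a-b)\big]\ell_\zeta+s\epsilon_\zeta(a-b)\Big\}K' .$$

Now use $(\Pi-\epsilon_\zeta)(\Pi+\epsilon_\zeta)=0$, $\Pi a=b\Pi$ and $\eta h=s$. For either pair, the expression in braces reduces to

$$(\zeta-a)\big[s(\Pi-\epsilon_\zeta)-\eta_\zeta(a-b)\big],$$

which vanishes at $a=\zeta$. Hence $\mathcal R=0$.

### A.3. The initial value

The two differential equations determine all Taylor coefficients in $\tau$ from the value at $\tau=0$. Give $A$ weight one and $s$ weight two. By scaling, the coefficients of degree $j$ in $I_k$ are polynomials of weight $j-k$. In particular $I_1(0)=I_2(0)=0$.

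For the same reason, the linear term of $I_1$ and the $s$-dependent part of the quadratic term of $I_0$ can be computed at $A=0$ and with $\mathcal C=1$. The integrals then factorize, as they also do at $s=0$, and we get

$$I_0=e^{\tau_1a+\tau_2b}+\tfrac{ns}2(\tau_1^2+\tau_2^2)+O(\tau^3),\qquad I_1=(\tau_2-\tau_1)\Pi+O(\tau^2).\tag{A.4}$$

At $\tau=0$ the right side of (A.3) is thus $(a-b)^2+2ns-2s\Pi$. This equals $\langle(H\otimes1-1\otimes H)^2\rangle$, which proves (A.3).

### A.4. Real times

Put $\tau_1=-it$ and $\tau_2=it$, so that $\eta=i\,d/dt$. Integrating (A.3) twice, with the initial data (A.4), gives

$$\langle e^{-iHt}\otimes e^{iHt}\rangle=\sum_{k=0}^2(-is)^k\,\mathcal I^kI_k .$$

Write $u_1,z_1=p\pm i\kappa$ and $u_2,z_2=q\mp i\kappa$. Then $\Omega=t^{-2}e^{-it(p-q)}[1+4\kappa^2/(p-q)^2]$.

Open the $q$ contour to a horizontal line below all poles, and the $p$ contour to a horizontal line above them. The second step also collects a residue at $p=q$. That residue is rational in $q$, is $O(q^{-4})$, and has all its poles above the $q$ line, so its integral is zero.

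Finally set $p,q=m\pm r/2$. Multiplying the two lines of (A.2) shows that $(-is)^kB_k=F_k+G_k\Pi$, evaluated at $(a-m,b-m)$. This proves Lemma 2. ∎

## Appendix B. The limit of a large environment

Diagonalize $H_{\rm e}$ and apply Lemma 2 to $A=\frac\Delta2\sigma_z+H_{\rm e}$, with eigenvalues $a_i$. The average over $V$ reads

$$\langle UXU^\dagger\rangle_{il}=f(a_i,a_l)X_{il}+\delta_{il}\sum_kg(a_i,a_k)X_{kk}.$$

Hence $\bar\Lambda_t$ has the form (9). Its parameters $\alpha_N,\beta_N$ are given by (10), with $T[F]$ replaced by

$$T_N[F]=\frac1{4\pi^2t^2}\int dr\,e^{-itr}M_N[F],\qquad M_N[F]=\Big(1+\frac{4\kappa^2}{r^2}\Big)\int_{\mathbb R}dx\ W\,\Sigma[F].\tag{B.1}$$

Here, with the zeros and poles (6),

$$W=\prod_jw(E_j),\qquad w(E)=\frac{\prod(z-E)}{\prod(u-E)},$$

$$\Sigma[F_k]=\sum_jF_k\big(E_j+\tfrac\Delta2,E_j-\tfrac\Delta2\big),\qquad \Sigma[G_k]=\sum_{j,j'}G_k\big(E_j+\tfrac\Delta2,E_{j'}-\tfrac\Delta2\big).$$

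In (B.1) these are evaluated on the shifted levels $E_j-Nx$.

### B.1. Bounds uniform in $N$

Let $\lambda$, $t$ and $|\Delta|$ be bounded. The constants implied by $\lesssim$ depend only on these bounds and on (E2). Split the time axis into dyadic intervals $[t_0,2t_0]$. On each of them take $\operatorname{Im}r=2c$, where $c$ is a fixed multiple of $1/t_0$ with $c\ge\max\{1,2\kappa,|\Delta|\}$. Then $|e^{-itr}|\lesssim1$ and $|w|\le1$.

Let $\|\cdot\|_k$ be the $L^k$ norm for the product of $dx$ and the law of the spectrum. Minkowski's inequality and (E2) give

$$\Big\|\sum_jv(E_j-Nx)\Big\|_k\lesssim\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}|v| .\tag{B.2}$$

On the real axis $|\chi(E)|\lesssim|E^2-r^2/4|^{-2}$, and $F_k(E+\Delta/2,E-\Delta/2)$ obeys the same bound. Moreover

$$\int\frac{dE}{|E^2-r^2/4|^2}\lesssim\frac1{c|r|^2},\qquad \int\frac{(|E|+c)\,dE}{|E^2-r^2/4|^2}\lesssim\frac1{c|r|}.$$

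The function $1-w$ and the $\kappa$-derivatives of $\ln w$ are $\lesssim|r|/|E^2-r^2/4|$. The integral of this majorant is $\lesssim\ln(|r|/c)$.

By (4), each $\Sigma[G_k]$ is a sum of at most two products of single sums. Hölder's inequality and (B.2) now give, for $0\le j\le3$,

$$\big\langle|\partial_\kappa^jM_N[F]|\big\rangle\lesssim\ln^j\!\Big(\frac{|r|}c\Big)\times\begin{cases}c^{-1}|r|^{-2},&F\ne G_1,\\ c^{-2}|r|^{-1},&F=G_1.\end{cases}\tag{B.3}$$

For $F\ne G_1$, the $r$ integral in (B.1) is thus dominated, and $\langle|T_N[F]|\rangle\lesssim1$.

The term $G_1$ occurs in (10) only under a time integral, which we perform first. Integrating $e^{-it'r}$ by parts and using (B.3) with $j=0,1$, we find for $t\in[t_0,2t_0]$

$$\Big\langle\Big|\int_{t_0}^t\frac{dt'}{t'^2}\,e^{-it'r}M_N[G_1]\Big|\Big\rangle\lesssim\frac{\ln(|r|/c)}{|r|^2}.\tag{B.4}$$

The $r$ integral of this bound is $O(t_0)$, which is summable over the dyadic intervals. By dominated convergence, it suffices to find the limit of $M_N[F]$ at fixed $r$ and $t$.

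### B.2. Convergence

Let $\langle\cdot\rangle_\nu$ denote the average over the sine process of density $\nu$. We claim that

$$\int dx\,W\,\Sigma[F]\ \longrightarrow\ \int dx\,\big\langle W\,\Sigma[F]\big\rangle_{\nu(x)}\quad\text{in }L^1.\tag{B.5}$$

First discard the shifted levels outside $[-L,L]$. Since $|w|\le1$, this changes $W$ by at most the sum of $|1-w|$ over the discarded levels. By (B.2) and Hölder's inequality, the resulting error tends to zero as $L\to\infty$, uniformly in $N$.

Next let $n_L$ be the number of remaining levels, and replace the integrand by zero when $n_L>n_0$. At fixed $L$ the integrand is $O(n_L^2)$, so by (E2) this costs $O(1/n_0)$. Both estimates also hold on the right of (B.5), because $\langle n(E)^k\rangle_\nu\lesssim\nu$.

We are left with a bounded functional that vanishes when $n_L=0$ and is almost surely continuous for the sine process. Let $\mathcal X\subset\{\nu>0\}$ have finite measure. By (E1) and dominated convergence, the integral over $\mathcal X$ has the expected limiting mean and a vanishing variance.

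For the complement, use $\int n_L\,dx=2L$. Fatou's lemma gives

$$\limsup_N\int_{\mathcal X^c}\langle n_L\rangle\,dx\le2L\Big(1-\int_{\mathcal X}\nu\Big),$$

which can be made arbitrarily small. This proves (B.5).

Together with Lemma 1, it follows that $\Lambda_t$ converges in probability. For a flat density, $T_N[F]$ is replaced in the limit by

$$\frac1{2\pi\tau_Ht^2}\int dr\,e^{-itr}\Big(1+\frac{4\kappa^2}{r^2}\Big)\big\langle W\,\Sigma[F]\big\rangle_{\tau_H/2\pi}.\tag{B.6}$$

For a general density, the bounds (B.3) and (B.4) hold at each $x$ with an extra factor $\nu(x)$. The $x$ integral may then be taken last, which gives the final statement of Theorem 1.

### B.3. The average over the sine process

We use the following result of [18, 19], in the form of [19, Theorem 1.13] after rescaling. Let $\Xi(z)=\prod_j(1-z/E_j)$ be the symmetrically ordered product over a sine process of density $\tau_H/2\pi$. For distinct non-real points,

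$$\Big\langle\prod_i\frac{\Xi(z_i)}{\Xi(u_i)}\Big\rangle=\det\Big[\frac{e^{-i\tau_H(z_i-u_j)\operatorname{sgn}(\operatorname{Im}u_j)/2}}{z_i-u_j}\Big]\Big/\det\Big[\frac1{z_i-u_j}\Big].$$

The suprema of the ratios over compact sets of non-real points have moments of all orders, so the formula may be differentiated.

Laplace expansion and the Cauchy determinant turn this formula into $\langle W\rangle=Z$. Since

$$\partial_zW=W\sum_j\frac1{z-E_j},\qquad-\partial_uW=W\sum_j\frac1{u-E_j},$$

we obtain $\langle W\Sigma[F]\rangle=\mathcal D[F]Z$. For $G_k$ the two derivatives act on different variables, so no further term arises.

The integrand of (B.6) is now $\sum_le^{-i(t-l\tau_H)r}Q_l(r)$, with rational functions $Q_l$. By (B.3) it is $O(r^{-2})$ along the line, or $O(r^{-1})$ for $G_1$. Each $Q_l$ obeys the same bound, because a non-zero trigonometric polynomial cannot tend to zero.

All poles lie below the line. We close the contour upwards for $t<l\tau_H$ and downwards for $t>l\tau_H$, and obtain (8). For $G_1$, the symmetrically truncated $r$ integrals are bounded on compact subsets of $t>0$, so the $r$ and time integrals may be exchanged back. Finally, $\Lambda_t$ is Lipschitz in $\Delta$ uniformly in $N$, which gives continuity at $\Delta=0$. This proves Theorem 1. ∎

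We record a convenient form of the term $Z_0$. Let $\Gamma_\pm$ encircle the four points $z_\pm,u_\pm$ and no others, and let $w_\pm$ be the corresponding factor of $w$. Differentiating $\ln Z_0$ gives

$$\mathcal D[F]Z_0=Z_0\,\mathfrak m(F),\qquad \mathcal D[F(E)\tilde F(E')]Z_0=Z_0\big[\mathfrak m(F)\mathfrak m(\tilde F)+\mathfrak c(F,\tilde F)\big],$$

$$\mathfrak m(F)=\sum_\pm\oint_{\Gamma_\pm}\frac{dE}{2\pi i}\,F\,\Big(\pm\frac{i\tau_H}2+\frac{w_\mp'}{w_\mp}\Big),\qquad \mathfrak c(F,\tilde F)=-\sum_\pm\oint_{\Gamma_\pm}\oint_{\Gamma_\mp}\frac{dE\,dE'}{(2\pi i)^2}\,\frac{F(E)\tilde F(E')}{(E-E')^2}.\tag{B.7}$$

### B.4. Linear response

By (B.3) and the argument for (B.4), the first two $s$-derivatives of $\langle\alpha_N\rangle$ and $\langle\beta_N\rangle$ are bounded uniformly in $N$, down to $s=0$. Second order perturbation theory at finite $N$ therefore has a remainder $O(s^2)$ that is uniform in $N$. It gives

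$$\langle\alpha_N\rangle=1-2sL^N_\Delta+O(s^2),\qquad\operatorname{Re}\,e^{i\Delta t}\langle\beta_N\rangle=1-s(L_0^N+L_\Delta^N)+O(s^2),$$

$$L_\Delta^N=\frac1N\Big\langle\sum_{j,j'}\frac{2-2\cos[(E_j-E_{j'}+\Delta)t]}{(E_j-E_{j'}+\Delta)^2}\Big\rangle .$$

By the truncation of B.2, $L_\Delta^N$ tends to its value for the sine process. The form factor $\tau_H\delta(\tau)+\min\{|\tau|/\tau_H,1\}$ identifies that value as $L_\Delta$. Since $\operatorname{Im}(e^{i\Delta t}\beta)=O(s)$, this proves (12).

## Appendix C. The degenerate qubit

### C.1. The explicit formula

Set $\Delta=0$, $r=2i\kappa y$ and $E=\kappa x$ in (B.6). Put

$$X=y+1,\qquad Y=y-1,\qquad\mathsf a=\frac1{x^2+X^2},\qquad\mathsf b=\frac1{x^2+Y^2}.$$

The points $x_j$ form a sine process of density $\gamma/4\pi$, and $w=\mathsf a^2/\mathsf b^2$. We have $F_k(E,E)=\kappa^{-4}t^{-k}\hat F_k$, where

$$\begin{aligned}\hat F_0&=\mathsf{ab}=(\mathsf b-\mathsf a)/4y,\\ \hat F_2&=16(1+y^2+x^2)\,\mathsf a^2\mathsf b^2=2(\mathsf b^2-\mathsf a^2)/y,\\ \hat F_1&=8(1-y^2+x^2)\,\mathsf a^2\mathsf b^2=2\hat F_0+\tfrac12\hat F_2-\mathsf a^2-\mathsf b^2 .\end{aligned}\tag{C.1}$$

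Thus (13) holds with

$$J_k=\frac1{\omega^2}\int\frac{dy}{2\pi i}\,e^{\omega y}K_k,\qquad K_k=\frac{16D}{\gamma y^2}\Big\langle W\sum_j\hat F_k(x_j)\Big\rangle,\tag{C.2}$$

where $y$ runs upwards along a line $\operatorname{Re}y>1$.

The points (6) now coincide in pairs. For coinciding zeros $z,\tilde z$ and poles $u,\tilde u$, rule (7) is supplemented by

$$(z-E)^{-2}\to\partial_z\partial_{\tilde z}-\partial_z^2,\qquad (u-E)^{-2}\to\partial_u^2-\partial_u\partial_{\tilde u}.$$

Each $Z_l$ is regular at these coincidences, since it is symmetric in the two points and has at most a simple pole there. It follows that

$$K_k=\sum_{l=0}^2e^{-(2-l)\gamma-l\gamma y}K_k^{(l)},$$

where $\gamma K_k^{(l)}$ is polynomial in $\gamma$ and rational in $y$, with poles only at $0,\pm1$. This gives (14).

Formula (B.7) remains valid for double poles. It yields

$$\mathfrak m\Big(\frac1{x^2+\zeta^2}\Big)=\frac1\zeta\Big(\frac\gamma4+\frac2{\zeta+X}-\frac2{\zeta+Y}\Big),$$

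and the square $(x^2+\zeta^2)^{-2}$ is handled by applying $-(2\zeta)^{-1}\partial_\zeta$. The term $l=2$ follows from $l=0$ by $Y\to-Y$. The contributions to $\langle W\sum_j\,\cdot\,\rangle$, divided by $Z_l$, are as follows.

| | $Z_0=e^{-2\gamma}y^8/D^4$ | $Z_2=e^{-2\gamma y}/D^4$ |
|---|---|---|
| $\mathsf a$ | $\dfrac\gamma{4X}-\dfrac1{yX^2}$ | $\dfrac\gamma{4X}-\dfrac y{X^2}$ |
| $\mathsf b$ | $\dfrac\gamma{4Y}-\dfrac1{yY^2}$ | $-\dfrac\gamma{4Y}-\dfrac y{Y^2}$ |
| $\mathsf a^2$ | $\dfrac\gamma{8X^3}-\dfrac{4y+1}{4y^2X^4}$ | $\dfrac\gamma{8X^3}-\dfrac{y(y+4)}{4X^4}$ |
| $\mathsf b^2$ | $\dfrac\gamma{8Y^3}-\dfrac{4y-1}{4y^2Y^4}$ | $-\dfrac\gamma{8Y^3}+\dfrac{y(y-4)}{4Y^4}$ |

Inserting these in (C.1) and (C.2) gives (15).

Two facts replace the explicit form of $K_k^{(1)}$ below.

**(i)** *$K_k$ is regular at $y=1$ and has at most a double pole at $y=0$.* The only denominators of $w$ and $w\hat F_k$ are powers of $x^2+X^2$. Locally uniformly in $\operatorname{Re}y>-1$, the quantity averaged in (C.2) is therefore bounded by a product $\prod_j[1+c/(1+x_j^2)]$. This product is integrable, since the correlation functions are bounded by powers of the density. So the average is holomorphic for $\operatorname{Re}y>-1$. By (15), $K_k^{(1)}$ then also has at most a double pole at $0$.

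**(ii)** *$K_k$ is entire in $\gamma$.* Indeed $\gamma K_k$ is entire. It vanishes at $\gamma=0$, because for real $y>1$ we have $|W|\le1$ and the average in (C.2) is $O(\gamma)$.

### C.2. Long times and weak coupling

Let $\omega\ge\max\{1,4\gamma\}$. All three terms occur in (14), so by (i) $\omega^2J_k$ is the sum of the residues of $e^{\omega y}K_k$ at $0$ and $-1$. The first is $O(\omega)$, as the pole is at most double. The second is $O(1)$, as one sees on the circle $|y+1|=1/2$. The constants are absolute: use (ii) for $\gamma\le1$, and the decomposition in $l$ together with (15) for $\gamma\ge1$.

Hence $J_k=O(1/\omega)$. Since $|\alpha|\le1$, the part of (13) that grows linearly in $t$ must vanish, so $\int_0^\infty J_2\,dt/t^2=0$. In the stated range we obtain

$$\alpha(t)=\alpha_\infty+O(1/\omega),\qquad\alpha_\infty=\int_0^\infty\big(J_1-J_2\big)\frac{dt}t.\tag{C.3}$$

For Theorem 2(b), choose units with $\lambda=1$ and let $\nu=\tau_H/2\pi\to0$. We have $|W-w(E_j)|\le\sum_{j'\ne j}|1-w(E_{j'})|$, and the two-point correlation function is at most $\nu^2$. Therefore

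$$\Big|\frac1\nu\big\langle W\Sigma[F_k]\big\rangle_\nu-\int wF_k\,dE\Big|\le\nu\int|F_k|\,dE\int|1-w|\,dE .$$

By the bounds of B.1, $\alpha$ converges on bounded time intervals, uniformly, to the expression obtained from $\int wF_k\,dE$. By (B.1), that expression is the exact answer for $N=1$.

For $N=1$ the Bloch vector precesses at frequency $2\lambda|\mathbf v|$ about a vector $\mathbf v$ with independent Gaussian components of variance $1/2$. The average is $\frac13+\frac23\langle\cos2\lambda|\mathbf v|t\rangle$, which is the function in (16). The estimate (C.3) extends the uniformity to all times. ∎

### C.3. Strong coupling

Choose units with $\tau_H=1$, so that $s\ge1$, $\gamma=st$ and $\omega=\gamma^2/s$.

*Times $t\le1$.* Only $l=0$ contributes. For a fixed rational function $R=O(y^{-j})$ with poles in $|y|\le1$, the residues of $e^{\omega y}R$ sum to $O(\omega^{j-1}e^{3\omega/2})$. To see this, integrate over $|y|=3/2+1/\omega$. As $\omega\le\gamma$, (15) gives

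$$J_0=e^{-2\gamma}+O(\varepsilon),\qquad J_1=O(\varepsilon),\qquad J_2=\omega^2\big[e^{-2\gamma}+O(\varepsilon)\big],$$

where $\varepsilon=(1+1/\gamma)\,\omega^2e^{-\gamma/2}$. Since $\int_0^\infty\gamma^2e^{-2\gamma}d\gamma=1/4$, equation (13) yields

$$\alpha=e^{-2\gamma}+\frac t{4s}+O(s^{-2}).$$

*Times $t>1$.* Now $1\le\gamma\le\omega\le\gamma^2$, and the residues of the terms $l=0,1$ at $y=0$ and $y=-1$ are $O(1)$.

For $t<2$, by (i), their residues at $y=1$ add up to minus that of the term $l=2$. This is $e^{\omega-2\gamma}$ times a polynomial in $\omega-2\gamma<0$ with bounded coefficients, so it is $O(1)$.

For $t>2$, the residues at $y=1$ cancel, and the residue of the term $l=2$ at $y=-1$ is $O(1)$ in the same way. What remains is its double pole at $y=0$. Reading this off from (15), we obtain for $t>1$

$$J_k=-c_k\,\frac{(t-2)_+}{s\,t^3}+O(s^{-2}t^{-4}),\qquad(c_0,c_1,c_2)=(2,12,24).$$

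For $t\ge2$,

$$2\,\frac{t-2}{t^3}+12\int_2^t\frac{t'-2}{t'^4}\,dt'+24\int_2^t\frac{(t-t')(t'-2)}{t'^5}\,dt'=\frac{t-2}4 .$$

Indeed the left side has zero second derivative, and has value $0$ and slope $1/4$ at $t=2$.

Inserting both time ranges in (13), we find for $t>1$

$$\alpha(t)=\frac{\min\{t,2\}}{4s}+O(s^{-2})+b_0t,$$

with $b_0$ independent of $t$. Boundedness of $\alpha$ forces $b_0=0$. Since $e^{-2\gamma}=O(s^{-2})$ in this range, (17) follows. ∎

### C.4. Positivity of the plateau

Let $|n\rangle$ be the eigenvectors of $H$, and let $p_{nj}$ be the weight of $|n\rangle$ in the two-dimensional space belonging to the level $E_j$. Put $Q_{jk}=\sum_np_{nj}p_{nk}$. This matrix is positive semidefinite, with non-negative entries and row sums $2$. Hence $\operatorname{tr}Q^2\le2\operatorname{tr}Q$.

Average $\langle\alpha_N(t)\rangle=\langle\operatorname{tr}\sigma_zU\sigma_zU^\dagger\rangle/2N$ over time with a symmetric triangular weight. The Fourier transform of the weight is non-negative, so keeping only the diagonal terms gives a lower bound. The law of $H$ is invariant under independent rotations of the $N$ two-dimensional spaces. Averaging over these replaces $\langle n|\sigma_z|n\rangle^2$ by $\frac13\sum_jp_{nj}^2$. Letting first $N$ and then the width of the weight tend to infinity, we get

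$$\alpha_\infty\ge\limsup_N\frac{\langle\operatorname{tr}Q\rangle}{6N}\ge\limsup_N\frac{\langle\operatorname{tr}Q^2\rangle}{12N}.\tag{C.4}$$

With $A=H_{\rm e}$ acting on the whole space, the Cauchy–Schwarz inequality gives

$$\sum_{j,k}Q_{jk}\,e^{i(E_j-E_k)t}=\sum_n\big|\langle n|e^{iAt}U|n\rangle\big|^2\ge\frac1{2N}\big|\operatorname{tr}e^{iAt}U\big|^2 .\tag{C.5}$$

To bound the right side we use the one-point formula of Brézin and Hikami [16],

$$\langle\operatorname{tr}e^{\tau H}\rangle=\frac{e^{s\tau^2/2}}{s\tau}\oint\frac{du}{2\pi i}\,e^{\tau u}\,\frac{\det(u+s\tau-A)}{\det(u-A)},$$

where the average is over $V$ and the contour encloses the spectrum of $A$. Taking its gradient in $A$ gives, for small $t>0$,

$$\langle U\rangle=-\frac1{2\pi t}\int_{\operatorname{Im}p=1/t}\frac{e^{-itp}\,\Theta(p)\,dp}{(p-A)^2+\kappa^2},\qquad\Theta(p)=\frac{\det(p-i\kappa-A)}{\det(p+i\kappa-A)} .$$

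Replacing $\Theta$ by $1$ gives $e^{-iAt}\sinh(\kappa t)/\kappa t$. To estimate the error, note that $|\Theta|\le1$, so

$$|\Theta-1|\le\int_{-\kappa}^\kappa|\operatorname{tr}R_{p+iv}|\,dv.$$

On a horizontal line $\int|\operatorname{tr}R_p|^2dp=2\int(\operatorname{Im}\operatorname{tr}R_p)^2dp$, which has mean $O(N)$ by (B.2). In $L^2$ of $p$ and the spectrum, $\Theta-1$ thus has norm $O(\kappa\sqrt N)$. Likewise $\sum_i|p-a_i|^{-2}$ has norm $O(t\sqrt N)$. Therefore $\langle\operatorname{tr}e^{iAt}U\rangle=2N[1+O(t)]$, uniformly in $N$.

The mean of (C.5) is consequently at least $N/2$ on a time interval around zero that does not depend on $N$. A triangular average over this interval gives

$$\Big\langle\sum_{j,k}\frac{Q_{jk}}{1+(E_j-E_k)^2}\Big\rangle\gtrsim N .$$

By (E2), $\sum_{j,k}[1+(E_j-E_k)^2]^{-2}$ has mean $O(N)$. The Cauchy–Schwarz inequality now yields $\langle\operatorname{tr}Q^2\rangle\gtrsim N$. With (C.3) and (C.4), this proves Theorem 2(a). ∎

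## Appendix D. Times below the Heisenberg time

For $t<\tau_H$ only $Z_0$ enters (8), and the sum of residues is an integral over a large circle in $r$. On that circle we use (B.7). All its ingredients are holomorphic in $\kappa$ and $\Delta$, as long as these are small compared with $|r|$.

At the points (6), $e^{2\gamma}Z_0$ is even in $\kappa$, while $w_\pm'/w_\pm$ is odd. Hence $\mathfrak m=\tau_H\mathfrak m_0+\kappa\,\mathfrak m_1$, where $\mathfrak m_0(F)=\int F\,dE/2\pi$ and the kernel of $\mathfrak m_1$ is even in $\kappa$.

Measure energies in units of $1/t$, and put $\xi=\omega^2/\gamma=\lambda^2t^3/\tau_H$. In these units $s=2\kappa=\omega$ and $\tau_H=\gamma/\omega$. The functions $F_0,F_1,F_2,G_1,G_2$ are even functions of $\omega$ multiplied by $1,\omega^2,\omega^2,\omega,\omega^3$, respectively. Since

$$\omega\tau_H=\gamma,\qquad\omega/\tau_H=\xi,\qquad\omega^2=\gamma\xi,$$

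the quantities $t^kT[F_k]$ and $t^kT[G_k]$ are entire functions of $(\gamma,\xi,\Delta t)$. Each vanishes at least to order $t^k$ at $t=0$. Integrating term by term shows that $\alpha$ and $\beta$ are entire in the same three variables.

At $\xi=0$ we have $\omega^2=0$, and only the $\mathfrak m_0$ terms of $F_0$ and $G_1$ survive. For $\kappa=0$,

$$\int\chi\,dE=-\frac{4\pi i}{r^3},\qquad\int E\chi\,dE=0,\qquad\int F_0\,dE=-\frac{4\pi i}{(r-\Delta)^3}.$$

These give $T[F_0]=e^{-2\gamma-i\Delta t}$ and $t\,T[G_1]=\gamma e^{-2\gamma}$. At $\xi=0$, therefore, $\alpha=e^{-2\gamma}$ and $\beta=e^{-2\gamma-i\Delta t}$.

Conjugation with $\sigma_x$ shows that $\alpha$ is even in $\Delta$ and that $\overline{\beta(\Delta)}=\beta(-\Delta)$. So $\alpha^2-|\beta|^2=\alpha^2-\beta(\Delta)\beta(-\Delta)$ is entire and even in $\Delta t$. It vanishes at $\xi=0$, and also at $\Delta=0$, where $\alpha=\beta$. It therefore equals $\xi\Delta^2t^2\,\mathcal E$ with $\mathcal E$ entire.

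By (12), its term of order $\lambda^2$ is

$$2\lambda^2(L_0-L_\Delta)=\frac{\lambda^2\Delta^2t^5}{10\,\tau_H}\big[1+O(\Delta^2t^2)\big].$$

Thus $\mathcal E(0,0,0)=1/10$, which proves (22). ∎
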